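\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Closed-Loop Solvability of the Follower's Problem under All Controls
of the Leader in Linear Quadratic Mean-Field Type Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies a finite-horizon linear quadratic mean-field type Stackelberg
stochastic differential game with deterministic coefficients, in which the
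follower's weights may be indefinite and singular. The notion of equilibrium
presupposes that the follower has an optimal response to every control of the
leader, and we ask when this is true. The data are homogeneous and the initial
time is positive. We prove that the follower's problem is closed-loop solvable
under all controls of the leader if and only if his two Riccati equations have a
regular solution and the solutions of two Lyapunov equations satisfy pointwise
and Muckenhoupt-type bounds. It is enough to test controls of Wiener chaos degree
at most $n+1$, where $n$ is the dimension of the state, and this degree cannot be
lowered. For open-loop responses no finite degree is enough, even when $n=1$.
However, the same criterion governs open-loop responses when the follower's mean
control weight has a bounded inverse and the leader acts nondegenerately on the
diffusion.

\section{Introduction}

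In a Stackelberg game \cite{Stackelberg} the leader announces a control, and the
follower replies with a control that is optimal against it. The leader compares
announcements through the replies that they produce. Before any equilibrium can
be discussed, the follower must therefore be able to answer \emph{every}
announcement.

Yong \cite{Yong} treated the {\it linear quadratic} (LQ for short) stochastic
game with controls in the diffusion, and Lin et al.\ \cite{LJZ} treated its
mean-field version. Sun et al.\ \cite{SWW} analyzed the zero-sum case, and
L\"u et al.\ \cite{LMW} constructed time-consistent closed-loop equilibria. In
these works the follower's effective control weight is nondegenerate, and the
existence of responses is not an issue.

For a single controller, Sun and Yong \cite{SY2014} and Sun et al.\ \cite{SLY}
separated open-loop from closed-loop solvability and allowed singular weights.
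The two notions agree for time-invariant stabilizable problems on an infinite
horizon \cite{SY2018}, but differ on a finite one. Sun \cite{Sun} and
Li et al.\ \cite{LSY} developed the mean-field theory. All of these results
concern one fixed set of inhomogeneous terms.

Li and Shi \cite{LiShi2021,LiShi} brought closed-loop solvability to Stackelberg
games. For a \emph{given} control $u_2$ of the leader, Theorem 3.1 of
\cite{LiShi} characterizes the follower's closed-loop solvability by two Riccati
equations, together with range and integrability conditions on the solution of a
{\it mean-field backward stochastic differential equation} (MF-BSDE for short)
driven by $u_2$. The effective weights are then assumed invertible, with the
comment that pseudo-inverses would only lengthen the formulas. But the conditions
on the MF-BSDE are restrictions on $u_2$, and they can fail even when the weights
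are invertible at every time before the horizon (Example \ref{ex:track}). This
suggests a question which, to our knowledge, has not been considered:
\begin{center}
\emph{Which followers can answer every announcement,\\
and which announcements must be tried to find out?}
\end{center}

We work with the coefficient classes of \cite{LiShi}, a fixed positive initial
time and homogeneous data. Inhomogeneous terms only add the requirement that the
announcement $u_2=0$ can be answered (Remark \ref{rem:inhom}). Our contributions
are the following.
\begin{itemize}
\item[(i)] We give a necessary and sufficient condition for closed-loop
solvability under all controls of the leader (Theorem \ref{thm:main}). It
involves only deterministic matrix differential equations. No invertibility,
constant rank or continuity of the weights is assumed. When it fails, the
announcements that have a closed-loop answer form a meagre set
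(Corollary \ref{cor:leader}).
\item[(ii)] A follower who has closed-loop answers to all announcements of Wiener
chaos degree at most $n+1$ has them to all announcements. Without mean-field
terms, degree $n$ is enough. Both numbers are optimal in every state dimension
$n$ (Example \ref{ex:sharp}). The key step is a uniform estimate of the output of
a linear stochastic equation by its first $n$ chaoses (Lemma \ref{lem:chaos}).
\item[(iii)] The corresponding statement for open-loop answers is false. There is
a scalar game in which all announcements of finite degree can be answered, while
some other announcement cannot (Example \ref{ex:shift}).
\item[(iv)] Suppose that the leader acts nondegenerately on the diffusion, in the
sense of (H3) below, and that either the follower's mean control weight has a
bounded inverse or there are no mean-field terms. Then open-loop answers to all
deterministic announcements force the Riccati equations to have a regular
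solution, and (i) and (ii) extend to open-loop answers (Theorem \ref{thm:open}).
\end{itemize}

Section 2 sets up the problem and recalls the results that we use. Section 3
proves two inequalities for linear systems. Sections 4 and 5 deal with
closed-loop and open-loop responses, respectively, and Section 6 concludes.

\section{Problem formulation and preliminaries}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural
filtration $\mathbb F=\{\mathcal F_s\}$. Throughout the paper the initial time
$t\in(0,T)$ is fixed. We take $t>0$ so that initial states can be random, and we
put $\gamma=W(t)/\sqrt t$. Let $\U_i=L^2_{\mathbb F}(t,T;\R^{m_i})$, $i=1,2$, be
the Hilbert spaces of square integrable progressively measurable controls. We
write $\|\cdot\|$ for the $L^2$ norm of a function or a process, $|\cdot|$ for the
Frobenius norm, $\mathcal R$ for the range and $\dagger$ for the pseudo-inverse.
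The notation $M\gg0$ means that $M(s)\ge\delta I$ a.e.\ for some $\delta>0$. The
constant $c$ may change from line to line. For a random vector $f$ we set
$f^\circ=f-\E f$.

Player 1 is the follower and Player 2 is the leader. For
$\xi\in L^2_{\mathcal F_t}(\Omega;\R^n)$ the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=\Big[Ax^\circ+\mathbf A\E x+\sum_{i=1}^2(B_iu_i^\circ+\mathbf B_i\E u_i)\Big]ds\\
&\quad+\Big[Cx^\circ+\mathbf C\E x+\sum_{i=1}^2(D_iu_i^\circ+\mathbf D_i\E u_i)\Big]dW,\\
x(t)&=\xi,
\end{aligned}\right.
\end{equation}
and the follower's cost is
\begin{equation}\label{cost}
\begin{aligned}
J_1(\xi;u_1,u_2)=\E\Big\{&\langle Gx^\circ(T),x^\circ(T)\rangle
+\langle\mathbf G\E x(T),\E x(T)\rangle\\
&+\int_t^T\big[\ell(x^\circ,u_1^\circ,u_2^\circ)
+\boldsymbol\ell(\E x,\E u_1,\E u_2)\big]ds\Big\}.
\end{aligned}
\end{equation}
Here
\[
\ell(x,u_1,u_2)=\langle Qx,x\rangle+2\langle S_1x,u_1\rangle+\langle Ru_1,u_1\rangle
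+2\langle S_2x,u_2\rangle+2\langle R_{21}u_2,u_1\rangle,
\]
and $\boldsymbol\ell$ is the same expression with bold coefficients. Terms in
$u_2$ alone do not affect the follower and may be added freely. This is the
homogeneous model of \cite{LiShi}, with $\mathbf A=A+\hat A$ and so on. We say
that there are \emph{no mean-field terms} if every bold coefficient equals the
corresponding plain one. All coefficients are deterministic, and we assume:
\begin{itemize}
\item[\bf(H1)] $A\in L^1$, $B_i,C\in L^2$ and $D_i\in L^\infty$, and likewise for
the bold coefficients.
\item[\bf(H2)] $Q\in L^1$, $S_i\in L^2$ and $R,R_{21}\in L^\infty$, the matrices
$G,Q,R$ are symmetric, and likewise for the bold coefficients.
\end{itemize}

\textbf{Problem (MF-SLQ)$_f$.} Given $\xi$ and $u_2\in\U_2$, minimize
$J_1(\xi;\cdot,u_2)$ over $\U_1$. A minimizer is called a \emph{response}.

\begin{definition}
Problem (MF-SLQ)$_f$ is \emph{open-loop solvable under $u_2$} if a response exists
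for every $\xi$. It is \emph{closed-loop solvable under $u_2$} if there are
$\Theta,\hat\Theta\in L^2(t,T;\R^{m_1\times n})$ and $v\in\U_1$ such that, for
every $\xi$, the outcome $u_1=\Theta x^\circ+\hat\Theta\E x+v$ is a response.
\end{definition}

By Proposition 2.4 of \cite{LSY}, this is the usual closed-loop solvability on
$[t,T]$.

\begin{definition}
Let $\mathcal H_j$ be the $j$th Wiener chaos of $W$, that is, the space of
$j$-fold iterated It\^o integrals of deterministic kernels. Let $\pi_k$ be the
orthogonal projection onto $\mathcal H_0\oplus\dots\oplus\mathcal H_k$. It
commutes with $\E[\,\cdot\,|\mathcal F_s]$, so it acts on $\U_2$, at each time and
in each coordinate. The elements of $\U_2^k=\pi_k\U_2$ are the controls of
\emph{degree at most $k$}. In particular, $\U_2^0$ consists of the deterministic
controls.
\end{definition}

\begin{remark}\label{rem:inhom}
Suppose that the inhomogeneous terms of \cite{LiShi} are present, and let
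$\mathcal V$ be a subspace of $\U_2$. The first-order condition is linear in
$u_1$, $\xi$, $u_2$ and these terms jointly, so responses can be added and
subtracted. Hence the inhomogeneous problem is open-loop solvable under all
$u_2\in\mathcal V$ if and only if it is so under $u_2=0$ and the homogeneous
problem is so under all $u_2\in\mathcal V$. The same is true of closed-loop
solvability. Indeed, by superposition, closed-loop solvability under $u_2$ amounts
to open-loop solvability under $u_2$ together with closed-loop solvability of the
homogeneous problem under $0$.
\end{remark}

The follower's Riccati equations are
\begin{equation}\label{Riccati}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-\Lambda^\top\Sigma^\dagger\Lambda=0,&&P(T)=G,\\
&\dot\Pi+\Pi\mathbf A+\mathbf A^\top\Pi+\mathbf C^\top P\mathbf C+\mathbf Q
-\hat\Lambda^\top\hat\Sigma^\dagger\hat\Lambda=0,&&\Pi(T)=\mathbf G,
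\end{aligned}\right.
\end{equation}
where
\[
\begin{aligned}
\Sigma&=R+D_1^\top PD_1,&\Lambda&=B_1^\top P+D_1^\top PC+S_1,\\
\hat\Sigma&=\mathbf R+\mathbf D_1^\top P\mathbf D_1,&
\hat\Lambda&=\mathbf B_1^\top\Pi+\mathbf D_1^\top P\mathbf C+\mathbf S_1.
\end{aligned}
\]
We call $\Sigma$ and $\hat\Sigma$ the effective weights. A symmetric solution
$(P,\Pi)$ on $[t,T]$ is \emph{regular} if
\begin{equation}\label{regular}
\Sigma\ge0,\qquad\mathcal R(\Lambda)\subseteq\mathcal R(\Sigma)\quad\text{a.e.},
\qquad\Theta:=-\Sigma^\dagger\Lambda\in L^2,
\end{equation}
and the same holds for $\hat\Sigma$, $\hat\Lambda$ and
$\hat\Theta:=-\hat\Sigma^\dagger\hat\Lambda$.

\begin{lemma}\label{lem:known}
Let (H1)--(H2) hold.
\begin{itemize}
\item[(a)] (\cite{LSY}) If Problem (MF-SLQ)$_f$ is closed-loop solvable under some
$u_2$, then \eqref{Riccati} has a regular solution.
\item[(b)] (\cite{Sun}) If $J_1(0;u_1,0)\ge\delta\|u_1\|^2$ for some $\delta>0$ and
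all $u_1$, then \eqref{Riccati} has a solution with $\Sigma,\hat\Sigma\gg0$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:value}
Completing squares gives the usual meaning of a regular solution. The number
$\langle P(s)e,e\rangle$ is the minimal cost, from the state $e$ at time $s$, of the
standard stochastic LQ problem with data $(A,B_1,C,D_1,Q,S_1,R,G)$, and the
feedback $\Theta$ attains it. The number $\langle\Pi(s)e,e\rangle$ is the minimal
cost of the deterministic problem with dynamics $\dot m=\mathbf Am+\mathbf B_1w$,
terminal weight $\mathbf G$ and running cost
$\boldsymbol\ell(m,w,0)+\langle P(\mathbf Cm+\mathbf D_1w),\mathbf Cm+\mathbf D_1w\rangle$.
Thus a regular solution is unique, and $\Pi=P$ if there are no mean-field terms.
\end{remark}

\begin{lemma}[Douglas \cite{Douglas}]\label{lem:douglas}
Let $X,Y$ be bounded Hilbert space operators with the same target space. Then
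$\mathcal R(X)\subseteq\mathcal R(Y)$ if and only if $\|X^*v\|\le c\|Y^*v\|$ for
some $c$ and all $v$. In this case $X=YZ$ for a bounded operator $Z$ with values in
$(\ker Y)^\perp$.
\end{lemma}

\section{Two inequalities for linear systems}

For a matrix $\Sigma\ge0$, possibly singular, we use the convention
\begin{equation}\label{convention}
|M\Sigma^{-1}|:=\lim_{\eps\downarrow0}|M(\Sigma+\eps I)^{-1}|=
\begin{cases}|M\Sigma^\dagger|,&\ker\Sigma\subseteq\ker M,\\+\infty,&\text{otherwise.}\end{cases}
\end{equation}
The limit is increasing. In this section $\mathsf A\in L^1(t,T;\R^{n\times n})$,
and $\Phi(r,s)$ is its transition matrix from time $s$ to time $r$.

The first inequality is a matrix form of Muckenhoupt's criterion
\cite{Muckenhoupt}. Hardy's inequality with matrix weights has been characterized
in \cite{MatrixHardy}, and we claim no novelty for it. We need singular weights
and a direct term, so we include a proof. The use of a family of quadratic forms
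that depends rationally on a parameter is borrowed from Culiuc and Treil
\cite{CT}.

\begin{lemma}\label{lem:hardy}
Let $\mathsf B,F\in L^2$ and $K,\Sigma\in L^\infty$ be matrix functions with
$\Sigma\ge0$, and put
\[
O(r)=\int_r^T\Phi(s,r)^\top F(s)^\top F(s)\Phi(s,r)\,ds.
\]
For deterministic $f\in L^2$ let $\dot a=\mathsf Aa+\mathsf Bf$, $a(t)=0$. Then
\begin{equation}\label{hardy}
\|Fa+Kf\|\le c\|\Sigma f\|\quad\text{for some $c$ and all $f$}
\end{equation}
if and only if $K^\top K\le c\Sigma^2$ a.e.\ for some $c$, and
\begin{equation}\label{muck}
\sup_{t\le r\le T}\int_t^r\big|O(r)^{1/2}\Phi(r,s)\mathsf B(s)\Sigma(s)^{-1}\big|^2ds<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $a(s)$ by $\Phi(t,s)a(s)$, we may assume that $\mathsf A=0$. For $\eps>0$
put $\beta=\mathsf B(\Sigma+\eps I)^{-1}$ and $g=(\Sigma+\eps I)f$. Then
$\dot a=\beta g$ and $\|\Sigma f\|\le\|g\|$.

Suppose that \eqref{hardy} holds. Take $f=h^{-1/2}\mathbf 1_{[r,r+h]}e$. Then $a$ is
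bounded uniformly in $h$, so $\int_r^{r+h}|Fa|^2ds\to0$ as $h\to0$. Hence
$|K(r)e|\le c|\Sigma(r)e|$ at the common Lebesgue points of $K^\top K$ and
$\Sigma^2$. Next, if $g$ vanishes after time $r$, then
\[
\Big|\int_t^rO(r)^{1/2}\beta g\,ds\Big|^2=\int_r^T|Fa|^2ds\le c^2\|g\|^2.
\]
So each row of $O(r)^{1/2}\beta(\cdot)$ has norm at most $c$ in $L^2(t,r)$. Letting
$\eps\downarrow0$ gives \eqref{muck}.

For the converse it suffices to prove $\|Fa\|\le c\|g\|$ with $c$ independent of
$\eps$. Put $V(r)=\int_t^r\beta\beta^\top ds$. After rescaling $F$, condition
\eqref{muck} gives $\tr(VO)\le1$ for all $r$ and $\eps$. Thus the eigenvalues of
$VO$ lie in $[0,1]$. For $j=1,\dots,n$ set
\[
Y_j=(jI+VO)^{-1},\qquad X_j=OY_j=Y_j^\top O.
\]
The matrix $X_j$ is symmetric, and $I-X_jV=jY_j^\top$. Therefore
\[
\dot X_j=-X_j\dot VX_j+(I-X_jV)\dot OY_j
=-X_j\beta\beta^\top X_j-jY_j^\top F^\top FY_j,
\]
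and
\[
\frac d{ds}\langle X_ja,a\rangle
=-|\beta^\top X_ja|^2+2\langle\beta^\top X_ja,g\rangle-j|FY_ja|^2
\le|g|^2-|FY_ja|^2.
\]
Since $a(t)=0$ and $X_j(T)=0$, we obtain $\|FY_ja\|\le\|g\|$.

At a fixed time let $\chi$ be the characteristic polynomial of $VO$, and expand
\[
\frac{\chi(z)}{(z+1)\cdots(z+n)}=1-\sum_{j=1}^n\frac{c_j}{z+j}.
\]
The scalars $c_j$ satisfy $|c_j|\le|\chi(-j)|\le(n+1)^n$. The Cayley--Hamilton
theorem gives $I=\sum_jc_jY_j$. Hence $|Fa|\le(n+1)^n\sum_j|FY_ja|$ at every time,
and $\|Fa\|\le n(n+1)^n\|g\|$.
\end{proof}

The second inequality rests on a substitute for the Cayley--Hamilton theorem that
applies to products of different matrices. Its proof is the Arnoldi
orthogonalization, with a new matrix at each step.

\begin{lemma}\label{lem:word}
Let $U_1,\dots,U_n\in\R^{n\times n}$ have operator norm at most one, and let
$e\in\R^n$. For $J\subseteq\{1,\dots,n\}$, let $U_J$ be obtained from
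$U_n\cdots U_1$ by keeping only the factors with index in $J$. Then there are
scalars $\alpha_J$ such that
\[
U_n\cdots U_1e=\sum_{J\subsetneq\{1,\dots,n\}}\alpha_JU_Je,\qquad
\sum_J|\alpha_J|\le3^n.
\]
\end{lemma}

\begin{proof}
Let $w_0=e$, and let $w_j$ be the component of $U_jw_{j-1}$ orthogonal to
$w_0,\dots,w_{j-1}$. The norms $|w_j|$ are nonincreasing. Hence
\[
w_j=U_jw_{j-1}-\sum_{i<j}c_{ij}w_i,\qquad|c_{ij}|\le|w_{j-1}|/|w_i|\le1,
\]
where we take $c_{ij}=0$ if $w_i=0$. By induction, $w_j$ equals $U_j\cdots U_1e$
plus a combination of the vectors $U_Je$ with $J\subsetneq\{1,\dots,j\}$. The
absolute values of all coefficients sum to at most
$3^{j-1}+\sum_{i<j}3^i\le3^j$. Finally, $w_0,\dots,w_n$ are $n+1$ orthogonal vectors
in $\R^n$ with nonincreasing norms, so $w_n=0$.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\mathsf C,N\in L^2$ be matrix functions, and let $\Gamma$ solve
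\[
\dot\Gamma+\Gamma\mathsf A+\mathsf A^\top\Gamma+\mathsf C^\top\Gamma\mathsf C+NN^\top=0,
\qquad\Gamma(T)=0.
\]
For $g\in L^2_{\mathbb F}(t,T;\R^n)$ let $dz=\mathsf Az\,ds+(\mathsf Cz+g)dW$,
$z(t)=0$. There is a constant $c$ such that
\begin{align}
\|N^\top z\|&\le c\|\Gamma^{1/2}g\|&&\text{for all }g,\label{upper}\\
\|\Gamma^{1/2}g\|&\le c\|\pi_nN^\top z\|&&\text{for all deterministic }g.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
As before, we may assume that $\mathsf A=0$. Define
\[
\Gamma_0(s)=\int_s^TNN^\top dr,\qquad
\Gamma_k(s)=\int_s^T\mathsf C^\top\Gamma_{k-1}\mathsf C\,dr,\quad k\ge1.
\]
Picard iteration gives $\Gamma=\sum_k\Gamma_k$. Similarly,
$\Gamma^+=\sum_k2^k\Gamma_k$ solves
$\dot\Gamma^++2\mathsf C^\top\Gamma^+\mathsf C+NN^\top=0$, $\Gamma^+(T)=0$. We claim that
\begin{equation}\label{compare}
\Gamma\le\Gamma^+\le c\sum_{k<n}\Gamma_k\le c\,\Gamma\quad\text{on }[t,T].
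\end{equation}

Only the middle inequality needs proof. Write $\mathsf C=|\mathsf C|U$ with $|U|\le1$,
and let $\nu(ds)=|\mathsf C|^2ds$ have total mass $\mu$. Fix $s<r$ and $e\in\R^n$.
For a set $\sigma=\{s_1<\dots<s_k\}\subset(s,r)$ put
\[
\varphi(\sigma)=|N(r)^\top U(s_k)\cdots U(s_1)e|^2,\qquad
a_k=\frac1{k!}\int_{(s,r)^k}\varphi\,d\nu^{\otimes k},
\]
where $\varphi$ is regarded as a symmetric function. Then
$\langle\Gamma_k(s)e,e\rangle=\int_s^Ta_k\,dr$.

Let $k\ge n$, and let $\sigma'$ be a block of $n$ consecutive points of $\sigma$.
Apply Lemma \ref{lem:word} to the factors of this block and to the vector on which
they act. This gives
\[
\varphi(\sigma)\le9^n\sum_{\emptyset\ne J\subseteq\sigma'}\varphi(\sigma\setminus J).
\]
Summing over $\lfloor k/n\rfloor$ disjoint blocks, we get
\[
\lfloor k/n\rfloor\,\varphi(\sigma)\le9^n\sum_{j=1}^n\
\sum_{J\subseteq\sigma,\ \#J=j}\varphi(\sigma\setminus J).
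\]
There are $\binom kj$ sets $J$ of size $j$, and integrating out their variables
contributes at most $\mu^j$. Thus
\[
\lfloor k/n\rfloor\,a_k\le9^n\sum_{j=1}^n\frac{\mu^j}{j!}\,a_{k-j},
\qquad\text{and so}\qquad
4^ka_k\le\frac{9^n\exp(4\mu)}{\lfloor k/n\rfloor}\max_{i<k}4^ia_i.
\]
The last fraction exceeds one for only finitely many $k$. Hence
$\sup_k4^ka_k\le c\max_{i<n}a_i$, where $c$ depends only on $n$ and $\mu$. It follows
that $\sum_k2^ka_k\le2c\sum_{k<n}a_k$. Integration in $r$ proves \eqref{compare}.

It\^o's formula for $\langle\Gamma^+z,z\rangle$ gives
\[
\|N^\top z\|^2=\E\int_t^T\big[\langle\Gamma^+(\mathsf Cz+g),\mathsf Cz+g\rangle
-2\langle\Gamma^+\mathsf Cz,\mathsf Cz\rangle\big]ds
\le2\E\int_t^T\langle\Gamma^+g,g\rangle ds.
\]
Together with \eqref{compare}, this proves \eqref{upper}.

If $g$ is deterministic, then $z=\sum_{k\ge0}z_k$, where $z_0=\int_t^\cdot g\,dW$ and
$z_k=\int_t^\cdot\mathsf Cz_{k-1}dW$. The process $z_k$ takes values in
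$\mathcal H_{k+1}$. Repeated use of It\^o's isometry gives
$\|N^\top z_k\|^2=\int_t^T\langle\Gamma_kg,g\rangle ds$. Therefore
$\|\pi_nN^\top z\|^2=\sum_{k<n}\int_t^T\langle\Gamma_kg,g\rangle ds$, and \eqref{lower}
follows from \eqref{compare}.
\end{proof}

\begin{remark}
For constant coefficients, it is classical in bilinear systems theory that products
of fewer than $n$ matrices determine the unobservable subspace \cite{DIR}. Estimate
\eqref{compare} is a quantitative counterpart for measurable coefficients. Its
constant is uniform in time and in direction, however fast $\Gamma$ degenerates.
This uniformity is what the next section needs.
\end{remark}

\section{Closed-loop responses of the follower}

Suppose first that \eqref{Riccati} has a regular solution. As in \cite{LiShi}, put
\[
\begin{aligned}
&\tilde A=A+B_1\Theta,\quad\tilde C=C+D_1\Theta,&&
\check A=\mathbf A+\mathbf B_1\hat\Theta,\quad\check C=\mathbf C+\mathbf D_1\hat\Theta,\\
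&\tilde L=R_{21}+D_1^\top PD_2,&&\check L=\mathbf R_{21}+\mathbf D_1^\top P\mathbf D_2,\\
&\tilde N=PB_2+C^\top PD_2+S_2^\top+\Theta^\top\tilde L,\quad&&
\check N=\Pi\mathbf B_2+\mathbf C^\top P\mathbf D_2+\mathbf S_2^\top+\hat\Theta^\top\check L.
\end{aligned}
\]
Then $\tilde A,\check A\in L^1$, $\tilde C,\check C,\tilde N,\check N\in L^2$ and
$\tilde L,\check L\in L^\infty$.

For fixed $(\xi,u_2)$, the substitution $u_1=\Theta x^\circ+\hat\Theta\E x+v$ is a
bijection of $\U_1$. Apply It\^o's formula to
$\langle Px^\circ,x^\circ\rangle+\langle\Pi\E x,\E x\rangle$ and complete squares. Up to
terms independent of $v$, the cost $J_1$ equals
\[
\E\int_t^T\big[\langle\Sigma v^\circ,v^\circ\rangle+\langle\hat\Sigma\E v,\E v\rangle
+2\langle\tilde N^\top x^\circ+\tilde L^\top v^\circ,u_2^\circ\rangle
+2\langle\check N^\top\E x+\check L^\top\E v,\E u_2\rangle\big]ds.
\]
The part of $x$ that depends on $v$ is $m+a+z$, where $m(t)=a(t)=z(t)=0$ and
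\begin{equation}\label{split}
\left\{\begin{aligned}
\dot m&=\check Am+\mathbf B_1\E v,\qquad\dot a=\tilde Aa+B_1v^\circ,\\
dz&=\tilde Az\,ds+(\tilde Cz+g)dW,\qquad
g=(\tilde Ca+D_1v^\circ)+(\check Cm+\mathbf D_1\E v).
\end{aligned}\right.
\end{equation}
Here $m$ is deterministic and $\E a=\E z=0$. Define bounded operators
$\mathcal S:\U_1\to\U_1$ and $\mathcal K:\U_1\to\U_2$ by
\begin{equation}\label{SK}
\begin{aligned}
\mathcal Sv&=\Sigma v^\circ+\hat\Sigma\E v,\\
\mathcal Kv&=(\tilde N^\top a+\tilde L^\top v^\circ)+(\check N^\top m+\check L^\top\E v)
+\tilde N^\top z.
\end{aligned}
\end{equation}
The follower minimizes $\langle\mathcal Sv,v\rangle+2\langle\mathcal Kv,u_2\rangle$, and
$\mathcal S=\mathcal S^*\ge0$. So $v$ gives a response if and only if
\begin{equation}\label{foc}
\mathcal Sv=-\mathcal K^*u_2.
\end{equation}
This equation does not contain $\xi$. Thus, in the presence of a regular solution,
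open-loop and closed-loop solvability under $u_2$ are both equivalent to
$\mathcal K^*u_2\in\mathcal R(\mathcal S)$. This is the operator form of the conditions
on the MF-BSDE in Theorem 3.1 of \cite{LiShi}. By Lemma \ref{lem:douglas}, it holds
for all $u_2\in\U_2^k$ if and only if
\begin{equation}\label{dual}
\|\pi_k\mathcal Kv\|\le c\|\mathcal Sv\|\quad\text{for some $c$ and all }v\in\U_1.
\end{equation}
It holds for all $u_2\in\U_2$ if and only if \eqref{dual} holds without the
projection.

Now introduce the Lyapunov equations
\begin{equation}\label{Lyap}
\left\{\begin{aligned}
&\dot\Gamma+\Gamma\tilde A+\tilde A^\top\Gamma+\tilde C^\top\Gamma\tilde C
+\tilde N\tilde N^\top=0,&&\Gamma(T)=0,\\
&\dot{\hat\Gamma}+\hat\Gamma\check A+\check A^\top\hat\Gamma+\check C^\top\Gamma\check C
+\check N\check N^\top=0,&&\hat\Gamma(T)=0.
\end{aligned}\right.
\end{equation}
They have unique solutions $\Gamma,\hat\Gamma\ge0$. Let $\tilde\Phi$ and $\check\Phi$ be
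the transition matrices of $\tilde A$ and $\check A$. The following is our main result.

\begin{theorem}\label{thm:main}
Let (H1)--(H2) hold and $0<t<T$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Problem (MF-SLQ)$_f$ is closed-loop solvable under every $u_2\in\U_2$.
\item[(ii)] Problem (MF-SLQ)$_f$ is closed-loop solvable under every
$u_2\in\U_2^{n+1}$.
\item[(iii)] The Riccati equations \eqref{Riccati} have a regular solution, there is a
constant $c$ such that
\begin{equation}\label{C1}
\tilde L\tilde L^\top+D_1^\top\Gamma D_1\le c\Sigma^2,\qquad
\check L\check L^\top+\mathbf D_1^\top\Gamma\mathbf D_1\le c\hat\Sigma^2\quad\text{a.e.},
\end{equation}
and, with the convention \eqref{convention},
\begin{equation}\label{C2}
\begin{aligned}
&\sup_{t\le r\le T}\int_t^r\big|\Gamma(r)^{1/2}\tilde\Phi(r,s)B_1(s)\Sigma(s)^{-1}\big|^2ds<\infty,\\
&\sup_{t\le r\le T}\int_t^r\big|\hat\Gamma(r)^{1/2}\check\Phi(r,s)\mathbf B_1(s)
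\hat\Sigma(s)^{-1}\big|^2ds<\infty.
\end{aligned}
\end{equation}
\end{itemize}
If there are no mean-field terms, $n+1$ may be replaced by $n$ in (ii).
\end{theorem}

\begin{proof}
Each statement implies that a regular solution exists, by Lemma \ref{lem:known}(a).
For deterministic $f\in L^2(t,T;\R^{m_1})$ let
\[
\dot a_f=\tilde Aa_f+B_1f,\qquad\dot m_f=\check Am_f+\mathbf B_1f,\qquad a_f(t)=m_f(t)=0.
\]
Consider the following two inequalities, each required for some $c$ and all $f$:
\begin{align}
\|\tilde N^\top a_f+\tilde L^\top f\|^2+\|\Gamma^{1/2}(\tilde Ca_f+D_1f)\|^2
&\le c\|\Sigma f\|^2,\label{D1}\\
\|\check N^\top m_f+\check L^\top f\|^2+\|\Gamma^{1/2}(\check Cm_f+\mathbf D_1f)\|^2
&\le c\|\hat\Sigma f\|^2.\label{D2}
\end{align}
They are of the form \eqref{hardy}, with
\[
(F,K)=\left(\begin{pmatrix}\tilde N^\top\\\Gamma^{1/2}\tilde C\end{pmatrix},
\begin{pmatrix}\tilde L^\top\\\Gamma^{1/2}D_1\end{pmatrix}\right)
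\quad\text{and}\quad
(F,K)=\left(\begin{pmatrix}\check N^\top\\\Gamma^{1/2}\check C\end{pmatrix},
\begin{pmatrix}\check L^\top\\\Gamma^{1/2}\mathbf D_1\end{pmatrix}\right).
\]
By \eqref{Lyap}, the matrix $O$ of Lemma \ref{lem:hardy} is $\Gamma$ in the first case
and $\hat\Gamma$ in the second. Hence \eqref{C1}--\eqref{C2} are equivalent to
\eqref{D1}--\eqref{D2}.

(iii) $\Rightarrow$ (i). Let $v\in\U_1$. Apply \eqref{D1} pathwise to $f=v^\circ$ and
take expectations, and apply \eqref{D2} to $f=\E v$. Since
$\|\mathcal Sv\|^2=\|\Sigma v^\circ\|^2+\|\hat\Sigma\E v\|^2$, the two bracketed terms of
$\mathcal Kv$ in \eqref{SK} have norm at most $c\|\mathcal Sv\|$. The same bound holds
for $\Gamma^{1/2}g$, with $g$ as in \eqref{split}. By \eqref{upper}, it holds for
$\tilde N^\top z$ too. Thus $\|\mathcal Kv\|\le c\|\mathcal Sv\|$, which gives (i).

(i) $\Rightarrow$ (ii) is trivial.

(ii) $\Rightarrow$ (iii). We have \eqref{dual} with $k=n+1$, and hence with $k=n$.
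First take $v=f$ deterministic. Then $a=0$, $m=m_f$, and
$g=\check Cm_f+\mathbf D_1f$ is deterministic. Since $\E z=0$,
\[
\|\check N^\top m_f+\check L^\top f\|^2+\|\pi_n\tilde N^\top z\|^2
=\|\pi_n\mathcal Kv\|^2\le c\|\hat\Sigma f\|^2.
\]
Together with \eqref{lower}, this proves \eqref{D2}.

Next take $v=\gamma f$. Then $m=0$, $a=\gamma a_f$ and $z=\gamma z_f$, where $z_f$ solves
the equation for $z$ with the deterministic input $\tilde Ca_f+D_1f$. The process
$z_f$ depends only on the increments of $W$ after $t$. Multiplication by $\gamma$ maps
the $j$th chaos of these increments isometrically into $\mathcal H_{j+1}$. Therefore
\[
\|\tilde N^\top a_f+\tilde L^\top f\|^2+\|\pi_n\tilde N^\top z_f\|^2
=\|\pi_{n+1}\mathcal Kv\|^2\le c\|\Sigma f\|^2,
\]
and \eqref{lower} proves \eqref{D1}.

Without mean-field terms, \eqref{D1} and \eqref{D2} coincide, and the proof of
\eqref{D2} used only $k=n$.
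\end{proof}

\begin{remark}
If $\Sigma^\dagger$ and $\hat\Sigma^\dagger$ are bounded, then \eqref{C1}--\eqref{C2}
become algebraic. They say that, at almost every time,
\[
\tilde L^\top,\ \Gamma D_1,\ \Gamma B_1\ \text{ vanish on }\ker\Sigma,\qquad
\check L^\top,\ \Gamma\mathbf D_1,\ \hat\Gamma\mathbf B_1\ \text{ vanish on }\ker\hat\Sigma.
\]
This is clear for \eqref{C1}. For \eqref{C2}, necessity follows by letting
$r\downarrow s$ along the rationals. Sufficiency follows from
$\tilde\Phi(r,s)^\top\Gamma(r)\tilde\Phi(r,s)\le\Gamma(s)$ and the analogous inequality
for $\hat\Gamma$.
\end{remark}

We turn briefly to the leader. Let the leader's cost $J_2$ have the form \eqref{cost},
with its own weights satisfying (H2) and with bounded quadratic weights on $u_2^\circ$
and $\E u_2$. Theorem \ref{thm:main} says exactly when the follower can be eliminated
by means of pseudo-inverses.

\begin{corollary}\label{cor:leader}
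Let (H1)--(H2) hold and $0<t<T$.
\begin{itemize}
\item[(a)] If (iii) of Theorem \ref{thm:main} holds, then
\[
\bar v[u_2]=-\Sigma^\dagger(\mathcal K^*u_2)^\circ-\hat\Sigma^\dagger\E\mathcal K^*u_2
\]
defines a bounded linear map from $\U_2$ to $\U_1$, and
$(\Theta,\hat\Theta,\bar v[u_2])$ is a closed-loop optimal strategy under every $u_2$.
If also $J_2(0;u_1,u_2)\ge\delta\|u_2\|^2$ for some $\delta>0$ and all $(u_1,u_2)$, then
for every $\xi$ the leader has a unique optimal control against this strategy.
\item[(b)] If (iii) fails, the controls under which Problem (MF-SLQ)$_f$ is closed-loop
solvable form a meagre subset of $\U_2$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Lemma \ref{lem:douglas}, $\mathcal K^*=\mathcal SZ$ with $Z$ bounded. Hence
$\bar v[u_2]=-\Sigma^\dagger\Sigma(Zu_2)^\circ-\hat\Sigma^\dagger\hat\Sigma\,\E Zu_2$ is
bounded in $u_2$ and solves \eqref{foc}. The resulting response is a continuous affine
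function of $u_2$. The leader therefore minimizes a continuous, uniformly convex
quadratic functional.

(b) If there is no regular solution, the set is empty. Otherwise it is a proper
subspace, and it is the union over $k$ of the sets
$\{u_2:\mathcal K^*u_2=\mathcal Sv\text{ for some }\|v\|\le k\}$. These sets are closed,
by weak compactness of balls, and they have empty interior.
\end{proof}

\begin{example}[The degrees are optimal]\label{ex:sharp}
Let $m_1=m_2=1$ and
\[
dx_1=u_1^\circ dW,\qquad dx_{i+1}=x_i\,dW\quad(1\le i<n),\qquad
J_1=2\E\int_t^Tx_nu_2\,ds.
\]
Write $\mathcal If=\int_t^\cdot f\,dW$. Up to a term independent of $u_1$, the cost is
$2\langle\mathcal I^nu_1^\circ,u_2\rangle$. The process $\mathcal I^nu_1^\circ$ has no
component in $\mathcal H_0,\dots,\mathcal H_n$. So every strategy is optimal under every
$u_2\in\U_2^n$. Under $u_2=\mathcal I^n\gamma\in\U_2^{n+1}$, however, the controls
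$u_1=-k\gamma$ send the cost to $-\infty$. Replacing $u_1^\circ$ by $u_1$ and $\gamma$ by
$1$ gives a game without mean-field terms for which degree $n-1$ is not enough.
\end{example}

\begin{example}[Invertibility does not decide]\label{ex:track}
Let $n=m_1=m_2=1$ and $\tau=T-s$. Suppose that the follower tracks the announcement:
\[
dx=u_1ds+u_1dW,\qquad J_1=\E\int_t^T|x-u_2|^2ds.
\]
The regular solution is $P=\Pi=1-\exp(-\tau)$. We have $\Sigma=P>0$ on $[t,T)$,
$\Theta=\tilde A=\tilde C=\tilde N=-1$, $\tilde L=0$ and $\Gamma=P$. Condition \eqref{C1}
reads $P\le cP^2$, which fails near $T$. Hence some announcement of degree one has no
response.

Now let the leader act on the drift instead:
\[
dx=(u_1+u_2)ds+u_1dW,\qquad J_1=\E\int_t^T|x|^2ds.
\]
Then $P$, $\Sigma$ and $\Theta$ are unchanged, but $\tilde N=P$ and $\Gamma\le c\tau^3$.
Both \eqref{C1} and \eqref{C2} hold. Every announcement has a closed-loop response,
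although $\Sigma^{-1}$ is unbounded.
\end{example}

\section{Open-loop responses of the follower}

The open-loop equilibrium of Definition 2.1 in \cite{LiShi} asks only for open-loop
responses to all announcements. For these, a test of finite degree is impossible in
general.

\begin{example}\label{ex:shift}
Let $n=m_2=1$, $t=1$, $T=3$, $\tau=3-s$ and $u_1=(a,b)^\top$. Consider
\[
dx=a\,ds+b\,dW,\qquad
J_1=\E|x(3)|^2+\E\int_2^3\big|\sqrt\tau\,(a-u_2)+b\big|^2ds.
\]
On $L^2_{\mathbb F}(2,3;\R)$ define $(Vg)(s)=\int_2^s\tau^{-1/2}g\,dW$. By It\^o's
isometry and Fubini's theorem, $V$ is an isometry. It raises the order of each chaos by
one.

Given $a$ on $[2,3]$, martingale representation gives exactly one square integrable pair
$(x,b)$ on $[2,3]$ with $x(3)=0$. For $g$ vanishing near $3$, It\^o's formula for
$x\cdot Vg$ yields $\langle a,Vg\rangle+\langle b,\tau^{-1/2}g\rangle=0$. Thus
$b=-\sqrt\tau\,V^*a$. Moreover, any $x(2)\in L^2_{\mathcal F_2}$ can be reached from any
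$\xi$ at no cost. Consequently, the follower can achieve $J_1=0$ if and only if
\[
u_2=(I-V^*)a\quad\text{on }[2,3]\quad\text{for some }a\in L^2_{\mathbb F}(2,3;\R).
\]
If $u_2\in\U_2^k$, then $(V^*)^{k+1}u_2=0$, and $a=\sum_{j\le k}(V^*)^ju_2$ solves this
equation. So the problem is open-loop solvable under every control of finite degree.

For a general $u_2$, the response to $\pi_ku_2$ costs at most $\|u_2-\pi_ku_2\|^2$, so the
infimum of $J_1$ is zero. The processes $e_k=V^k1$ are orthonormal. Take
$u_2=\sum_{k\ge0}e_k/(k+1)$ on $[2,3]$. A response would satisfy
$\langle a,e_k\rangle-\langle a,e_{k+1}\rangle=1/(k+1)$ for all $k$. This is impossible,
because $\langle a,e_k\rangle$ is bounded. Hence this announcement has no response.
\end{example}

In this example the leader cannot disturb the state. The following assumption says that
the follower's mean control cannot alter the diffusion free of charge, and that the
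leader can excite every direction of the diffusion.
\begin{itemize}
\item[\bf(H3)] There is $H\in L^\infty(t,T;\R^{n\times m_1})$ such that
$\mathbf D_1=H\mathbf R$, and $\Delta:=\mathbf D_2-H\mathbf R_{21}$ satisfies
$\Delta\Delta^\top\gg0$.
\end{itemize}
For instance, (H3) holds if $\mathbf D_1=0$ and $\mathbf D_2\mathbf D_2^\top\gg0$, whatever
the weights are. We also need:
\begin{itemize}
\item[\bf(H4)] Either $\mathbf R$ has a bounded inverse (it may be indefinite), or there
are no mean-field terms.
\end{itemize}

\begin{theorem}\label{thm:open}
Let (H1)--(H4) hold and $0<t<T$. If Problem (MF-SLQ)$_f$ is open-loop solvable under every
deterministic $u_2$, then \eqref{Riccati} has a regular solution. Consequently, under
these assumptions Theorem \ref{thm:main} remains true with ``open-loop'' in place of
``closed-loop''.
\end{theorem}

\begin{proof}
The second assertion follows from the first and \eqref{foc}. For the first we use the
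regularization method of \cite{SLY,Sun}. The new point is that the responses to
deterministic announcements bound the regularized feedback gains.

\emph{Step 1: regularization.} Since responses exist, $J_1$ is convex in $u_1$. For
$0<\eps\le1$, adding $\eps\|u_1\|^2$ to $J_1$ replaces $R,\mathbf R$ by
$R+\eps I,\mathbf R+\eps I$. Lemma \ref{lem:known}(b) gives a solution $(P_\eps,\Pi_\eps)$
of the corresponding Riccati equations, with $\Sigma_\eps,\hat\Sigma_\eps\gg0$. Put
$A_\eps=A+B_1\Theta_\eps$ and $C_\eps=C+D_1\Theta_\eps$, and let $\mathcal E_\eps\ge0$ solve
\begin{equation}\label{energy}
\dot{\mathcal E}_\eps+\mathcal E_\eps A_\eps+A_\eps^\top\mathcal E_\eps
+C_\eps^\top\mathcal E_\eps C_\eps+\Theta_\eps^\top\Theta_\eps=0,\qquad\mathcal E_\eps(T)=0.
\end{equation}
By Remark \ref{rem:value}, $P_\eps$ and $\Pi_\eps$ decrease as $\eps\downarrow0$. Also,
$\langle\mathcal E_\eps(s)e,e\rangle$ is the squared norm of the optimal control of the
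regularized standard problem starting from $(s,e)$. The norm of the minimizer of a fixed
functional plus $\eps\|\cdot\|^2$ is nonincreasing in $\eps$, as one sees by adding the
optimality inequalities for two values of $\eps$. Hence $\mathcal E_\eps$ increases as
$\eps\downarrow0$.

Under $u_2=0$ the regularized minimal cost is
$\E\langle P_\eps(t)\xi^\circ,\xi^\circ\rangle+\langle\Pi_\eps(t)\E\xi,\E\xi\rangle$, and it is
at least the finite number $\min J_1(\xi;\cdot,0)$. Taking $\xi=\gamma e$ and $\xi=e$, we
see that $P_\eps(t)$ and $\Pi_\eps(t)$ are bounded. Let $P^0$ solve the first equation of
\eqref{Riccati} with its last term deleted. Then $Y=P^0-P_\eps$ satisfies
\[
\dot Y+YA+A^\top Y+C^\top YC+\Lambda_\eps^\top\Sigma_\eps^{-1}\Lambda_\eps=0,\qquad Y(T)=0.
\]
So $Y\ge0$ and $\frac d{ds}\tr Y\le2|A|\tr Y$. By Gronwall's inequality, $P_\eps$ is
uniformly bounded on $[t,T]$. The same argument applies to $\Pi_\eps$, because
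$\mathbf Q+\mathbf C^\top P_\eps\mathbf C$ is bounded in $L^1$. Thus $(P_\eps,\Pi_\eps)$
decreases pointwise to a bounded measurable pair $(P,\Pi)$. We define
$\Sigma,\hat\Sigma,\Lambda,\hat\Lambda$ from this pair.

\emph{Step 2: responses to deterministic announcements.} Let $\xi=0$ and
$u_2=f\in\U_2^0$. Up to a constant,
$J_1=\langle\mathcal Mu_1,u_1\rangle+2\langle\mathcal Lf,u_1\rangle$ for bounded operators
$\mathcal M\ge0$ and $\mathcal L$. By assumption
$\mathcal R(\mathcal L)\subseteq\mathcal R(\mathcal M)$. By Lemma \ref{lem:douglas}, the
response $u^f$ of least norm is a bounded linear function of $f$. The regularized response
is $u^f_\eps=(\mathcal M+\eps I)^{-1}\mathcal Mu^f$. By the spectral theorem,
$\|u^f_\eps\|\le\|u^f\|$ and $u^f_\eps\to u^f$.

For a control $u_1$, write $m=\E x$, $w=\E u_1$ and
$\kappa=\mathbf Cm+\mathbf D_1w+\mathbf D_2f$. Then
\[
dx^\circ=(Ax^\circ+B_1u_1^\circ)ds+(Cx^\circ+D_1u_1^\circ+\kappa)dW.
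\]
It\^o's formula for $\langle P_\eps x^\circ,x^\circ\rangle$ gives
\[
\begin{aligned}
J_1+\eps\|u_1\|^2={}&\|\Sigma_\eps^{1/2}(u_1^\circ-\Theta_\eps x^\circ)\|^2
+\langle\mathbf Gm(T),m(T)\rangle\\
&+\int_t^T\big[\boldsymbol\ell(m,w,f)+\eps|w|^2+\langle P_\eps\kappa,\kappa\rangle\big]ds.
\end{aligned}
\]
The first term can be made zero for every $w$. Hence the control $u_1=u^f_\eps$ satisfies
$u_1^\circ=\Theta_\eps x^\circ$, and its mean minimizes the remaining terms. Its first-order
condition is
\begin{equation}\label{meanfoc}
\left\{\begin{aligned}
&(\mathbf R+\eps I)w+\mathbf R_{21}f+\mathbf S_1m+\mathbf D_1^\top P_\eps\kappa
+\mathbf B_1^\top y=0,\\
&-\dot y=\mathbf A^\top y+\mathbf Qm+\mathbf S_1^\top w+\mathbf S_2^\top f
+\mathbf C^\top P_\eps\kappa,\qquad y(T)=\mathbf Gm(T).
\end{aligned}\right.
\end{equation}

Let $\kappa^f_\eps$ and $\kappa^f$ be the functions $\kappa$ associated with $u^f_\eps$ and
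$u^f$. Then $\kappa^f_\eps\to\kappa^f$ in $L^2$ and $\|\kappa^f\|\le c\|f\|$. Since
$\E x^\circ=0$, It\^o's formula for $\langle\mathcal E_\eps x^\circ,x^\circ\rangle$ gives
\[
\int_t^T\langle\mathcal E_\eps\kappa^f_\eps,\kappa^f_\eps\rangle ds
=\|(u^f_\eps)^\circ\|^2\le c\|f\|^2.
\]
By monotonicity, the bound persists if $\mathcal E_\eps$ is replaced by
$\mathcal E_{\eps'}$ with a fixed $\eps'\ge\eps$. Letting $\eps\downarrow0$ and renaming
$\eps'$, we obtain
\begin{equation}\label{test}
\int_t^T\langle\mathcal E_\eps\kappa^f,\kappa^f\rangle ds\le c\|f\|^2\qquad
\text{for all $f$ and all }0<\eps\le1.
\end{equation}

Next let $\eps\downarrow0$ in \eqref{meanfoc} and multiply the first line by $H$. Since
$H\mathbf Rw=\mathbf D_1w=\kappa^f-\mathbf Cm-\mathbf D_2f$, we get
\begin{equation}\label{kappa}
M\kappa^f=\Delta f+\rho^f,\qquad M:=I+H\mathbf D_1^\top P,\qquad
\rho^f:=(\mathbf C-H\mathbf S_1)m-H\mathbf B_1^\top y.
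\end{equation}
The functions $m$ and $y$ are linear in $f$, with supremum norm at most $c\|f\|$. Hence
$|\rho^f(s)|\le\psi(s)\|f\|$ for a fixed $\psi\in L^2(t,T)$.

\emph{Step 3: a bound on $\mathcal E_\eps$.} Divide $[t,T]$ into finitely many intervals $J$
with $\|\psi\|_{L^2(J)}\|\Delta^\dagger\|_\infty\le\frac12$. For $h\in L^2(J;\R^n)$ take
$f=\mathbf 1_J\Delta^\dagger h$. By \eqref{kappa} and $\Delta\Delta^\dagger=I$, the map
$h\mapsto(M\kappa^f)|_J$ differs from the identity by an operator of norm at most $\frac12$.
So for every $g\in L^2(J;\R^n)$ there is $f$ with
\[
M\kappa^f=g\ \text{ on }J,\qquad\|f\|+\|\kappa^f\|\le c\|g\|.
\]
Taking for $g$ the constant coordinate vectors shows that $M$ is invertible a.e. The
estimate $\|M^{-1}g\|\le c\|g\|$ then shows that $M^{-1}\in L^\infty$. Now take $g=Mq$ with
$q\in L^2(J;\R^n)$ arbitrary. Then $\kappa^f=q$ on $J$, and \eqref{test} gives
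$\int_J\langle\mathcal E_\eps q,q\rangle ds\le c\|q\|^2$. Since $\mathcal E_\eps$ is continuous,
$0\le\mathcal E_\eps\le cI$ on $[t,T]$, uniformly in $\eps$.

\emph{Step 4: passage to the limit.} Integrating the trace of \eqref{energy}, we find
\[
\|\Theta_\eps\|^2\le\tr\mathcal E_\eps(t)+c\int_t^T\big(|A|+|B_1||\Theta_\eps|\big)ds
\le c(1+\|\Theta_\eps\|).
\]
Along a sequence, therefore, $\Theta_\eps$ converges weakly in $L^2$ to some $\Theta_*$.
Moreover, $\Sigma_\eps\to\Sigma\ge0$ boundedly a.e.\ and $\Lambda_\eps\to\Lambda$ in $L^2$. We
may thus pass to the limit in $\Sigma_\eps\Theta_\eps=-\Lambda_\eps$ and in
\[
P_\eps(s)=G+\int_s^T\big(P_\eps A+A^\top P_\eps+C^\top P_\eps C+Q
+\Lambda_\eps^\top\Theta_\eps\big)dr.
\]
The first limit is $\Sigma\Theta_*=-\Lambda$. It gives
$\mathcal R(\Lambda)\subseteq\mathcal R(\Sigma)$,
$\Sigma^\dagger\Lambda=-\Sigma^\dagger\Sigma\Theta_*\in L^2$ and
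$\Lambda^\top\Theta_*=-\Lambda^\top\Sigma^\dagger\Lambda$. Hence $P$ solves the first equation
of \eqref{Riccati} and satisfies \eqref{regular}.

If there are no mean-field terms, $(P,P)$ is a regular solution. Otherwise
$\mathbf R^{-1}$ is bounded and $H=\mathbf D_1\mathbf R^{-1}$. Sylvester's determinant
identity gives $\det\hat\Sigma=\det\mathbf R\,\det M$, which is bounded away from zero by
Step 3. Since $\hat\Sigma$ is bounded and nonnegative, $\hat\Sigma_\eps\ge\hat\Sigma\gg0$. So
$\hat\Theta_\eps$ is bounded in $L^2$, and the same passage to the limit applies to
$\Pi_\eps$. Thus $(P,\Pi)$ is a regular solution.
\end{proof}

\begin{remark}
Neither part of (H3), nor (H4), can be omitted. Consider the following games with scalar
state:
\[
\begin{array}{lll}
dx=(u_1+u_2)ds,&J_1=\E|x(T)|^2&(\Delta=0),\\[1mm]
dx=a\,ds+(b+u_2)dW,\quad u_1=(a,b)^\top,&J_1=\E|x(T)|^2&(\text{no $H$ exists}),\\[1mm]
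dx=\E u_1\,ds+\E u_2\,dW,&J_1=|\E x(T)|^2&(\text{(H4) fails}).
\end{array}
\]
In each of them the follower reaches cost zero for every $\xi$ and $u_2$, by means of
\[
u_1=-u_2-\frac\xi{T-t},\qquad(a,b)=\Big(-\frac\xi{T-t},-u_2\Big),\qquad
u_1=-\frac{\E\xi}{T-t},
\]
respectively. None of them is closed-loop solvable, because under a closed-loop strategy
$\E x(T)$ is an invertible affine function of $\E\xi$.
\end{remark}

\section{Concluding Remarks}

For the homogeneous mean-field type LQ Stackelberg game with deterministic coefficients and
a positive initial time, we have determined when the follower has a closed-loop response to
every control of the leader. The answer is expressed by his Riccati equations and two
Lyapunov equations, and it is decided by the announcements of degree at most $n+1$
(Theorem \ref{thm:main}). Under (H3)--(H4) the same answer holds for open-loop responses
(Theorem \ref{thm:open}).

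Two problems remain. We have no criterion for open-loop responses without (H3)--(H4), and
Example \ref{ex:shift} shows that no test of finite degree can provide one. Also,
Corollary \ref{cor:leader} gives the leader an optimal control against a singular follower,
but we have not studied whether this control has a feedback representation.

\end{document}
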